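# On the critical entropy index for substitution estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen (1997) gave conditions under which one sieve or penalized estimate yields efficient estimates of smooth functionals, and located a cutoff at metric entropy index 2. We determine how far any estimate can move this cutoff, for convex symmetric parameter spaces and the linear functionals whose representers lie in the space. If the space is contained in a ball of entropy index $r$ whose norm has Rademacher type $q\in(1,2]$, the critical index is $2q$. We prove this for the Gaussian shift model, for normal regression with a bounded regression function and known design distribution, and for densities bounded above and below. For $2<r<2q$, one estimate is efficient for all these functionals and converges at the rate $n^{-(2q-r)/(2(2q+qr-2r))}$, up to logarithms. On $L_q$-Sobolev balls, no estimate that is root-$n$ consistent for all these functionals converges faster, and for $r>2q$ none is consistent. In every i.i.d. model with at most quadratic Kullback–Leibler divergence, entropy of exact index $r>2$ limits the rate of such estimates to $n^{-(4-r)/8}$, so the cutoff never exceeds 4. The lower bounds assume only pointwise asymptotics.

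*Key words and phrases.* Efficiency, metric entropy, Rademacher type, methods of sieves and penalization, substitution, undersmoothing.

## 1. Introduction

Let $Z_1,\dots,Z_n$ be a random sample from $P_\theta$, where $\theta$ lies in a subset $\Theta$ of a Hilbert space. Having computed one estimate $\hat\theta_n$, we would like to estimate every smooth functional $f(\theta)$ by $f(\hat\theta_n)$. The central step in the theory of Shen (1997), recorded in his Corollaries 1 and 3, is the asymptotic normality of

$$n^{1/2}\langle\hat\theta_n-\theta,s\rangle\qquad\text{for every } s\in\Theta-\theta. \tag{1.1}$$

Suppose that the $\varepsilon$-entropy of $\Theta$ is of order $\varepsilon^{-r}$. Shen's conditions are designed for $r<2$, and his Example 3 shows that standard and penalized maximum likelihood estimates (MLE's) can fail for $r>2$. He shows that an orthogonal sieve can still handle a representer that it approximates very well, and suggests that the convergence rate may then suffer.

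This leaves three questions for $r>2$: (1) whether any consistent estimate satisfies (1.1) in all directions, (2) up to which index this is possible and (3) how much of the convergence rate must be given up.

The answers depend on the shape of $\Theta$ as well as its size. Suppose that $\Theta$ lies in the unit ball of a norm $J$, and that this ball has index $r$. Shen's condition on a penalty is a form of the triangle inequality, under which a sum of $T$ unit vectors has norm at most $T$. If random signs reduce this to order $T^{1/q}$, we show in three standard models that the cutoff moves from 2 to $2q$. For $2<r<2q$, the price is a squared error of order $n^{\tau-1}$, up to logarithms, where

$$\tau=\frac{r(q-1)}{2q+qr-2r}. \tag{1.2}$$

No basis or linear approximation property is assumed. Neither $2q$ nor $\tau$ can be improved by any method of estimation.

The closest earlier work is Bickel and Ritov (2003). They showed that a rate-optimal estimate cannot be substituted into very large families of functionals, such as the expectations of all bounded functions; see also Ritov, Bickel, Gamst and Kleijn (2014). Here the family is only the compact one in (1.1), and slower rates are allowed and determined. Positive results for particular estimates appear in Goldstein and Messer (1992), Nickl (2007), Giné and Nickl (2008) and van der Laan, Benkeser and Cai (2019). For ellipsoids and Hölder balls, attainability of $\tau=r/4$ follows from the familiar product form of the bias of a projection [see, e.g., Newey and Robins (2017)]. That argument does not suffice here, since every linear sieve can fail when $q<2$.

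McGrath and Mukherjee (2022) prove that prediction-optimal tuning must be abandoned in several procedures built from wavelet projections. Derumigny and Schmidt-Hieber (2023) bound the variance of arbitrary estimates under uniform constraints on the bias. Our lower bounds cover arbitrary estimates and require neither moments nor uniformity. Procedures aimed at one given functional, such as that of Gu, Yin, Cai and Fan (2026), address a different problem.

Section 2 gives the definitions and Section 3 the examples. Section 4 contains the constructions and Section 5 the lower bounds. Section 6 discusses their scope. The conclusions for the examples are derived in Section 7, and the theorems are proved in Section 8.

## 2. Substitution estimates

Let $H$ be a real separable Hilbert space. A *body* is a compact, convex, symmetric subset of its unit ball. Throughout, $\Theta$ is a body. An estimate takes values in $H$, not necessarily in $\Theta$, and may be randomized.

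We call $\hat\theta_n$ *root-$n$ substitutable* if

$$\langle\hat\theta_n-\theta,s\rangle=O_p(n^{-1/2})\quad\text{under }P_\theta,\text{ for each }\theta,s\in\Theta. \tag{2.1}$$

Asymptotic normality in (1.1) at every $\theta$ implies (2.1), because $s=(s-\theta)-(0-\theta)$. We call $\hat\theta_n$ *efficiently substitutable* if, for each $\theta,s\in\Theta$,

$$\langle\hat\theta_n-\theta,s\rangle=n^{-1}\sum_{i=1}^n\psi_{\theta,s}(Z_i)+o_p(n^{-1/2}), \tag{2.2}$$

where $\psi_{\theta,s}$ is the efficient influence function of $\langle\theta,s\rangle$ in the model with unrestricted $\theta$. A deterministic sequence $\delta_n>0$ is a *rate* of $\hat\theta_n$ if $\|\hat\theta_n-\theta\|=O_p(\delta_n)$ for each $\theta\in\Theta$. None of these definitions requires uniformity in $\theta$ or $s$.

For a body $K$, let $\rho_m(K)$ be the smallest radius for which at most $e^m$ closed balls cover $K$. By projection onto $K$, their centers may be taken in $K$. Let $\|\cdot\|_K$ be the norm with unit ball $K$, and put

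$$\|y\|_K^*=\sup_{x\in K}\langle y,x\rangle,\qquad w(K)=\mathrm E\sup_{x\in K}W(x),$$

where $W$ is the isonormal Gaussian process on $H$. The symbols $\varepsilon_t$ denote independent random signs. Constants $C$ may change from line to line and do not depend on $n$.

## 3. Examples and illustrative conclusions

**Example 1** (Gaussian shift). We observe $Z_i=\theta+W_i$, with independent isonormal $W_i$. The mean $\bar Z=\theta+n^{-1/2}W$ is sufficient, and the normalized log-likelihood is $L_n(u)=\bar Z(u)-\frac12\|u\|^2$. Here $\psi_{\theta,s}(Z_i)=W_i(s)$.

**Example 2** (Regression). We observe $Z_i=(X_i,Y_i)$, where $Y_i=\theta(X_i)+e_i$. The distribution $\mu$ of $X_i$ is known, and $e_i$ is standard normal and independent of $X_i$. Let $H=L_2(\mu)$, and assume $\|\theta\|_\infty\le1/2$ on $\Theta$. Here $\psi_{\theta,s}(Z_i)=e_is(X_i)$.

**Example 3** (Density estimation). The $Z_i$ have density $1+\theta$ with respect to a known probability $\mu$. Let $H$ be the mean-zero subspace of $L_2(\mu)$, and assume $\|\theta\|_\infty\le1/2$ on $\Theta$. Here $\psi_{\theta,s}(Z_i)=s(Z_i)-\langle\theta,s\rangle$.

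**Example 4** (Sobolev balls). Let $\mu$ be Lebesgue measure on $[0,1]$, and let $\phi_{jk}$, $j\ge0$, $1\le k\le2^j$, be the orthonormal Haar wavelets. For $1<q\le2$ and $1/q-1/2<p<1/2$, define

$$B_{p,q}=\Big\{\sum_{j,k}\theta_{jk}\phi_{jk}:\ \sum_j2^{jq(p+1/2-1/q)}\sum_k|\theta_{jk}|^q\le1\Big\},$$

and let $\Theta_{p,q}=\{\theta\in B_{p,q}:\|\theta\|_\infty\le1/2\}$. Up to equivalence of norms, $B_{p,q}$ is the mean-zero unit ball of the Sobolev–Slobodeckij space $W^{p,q}$. Its entropy index is $r=1/p$.

**Proposition 1.** *Take $\Theta=\Theta_{p,q}$ in any of Examples 1–3.*

(a) *If $p>1/(2q)$, put $\delta_n^*=n^{-(2pq-1)/(2(2pq+q-2))}$. Some efficiently substitutable estimate has rate $\delta_n^*(\log n)^C$. Every rate $\delta_n$ of a root-$n$ substitutable estimate satisfies $\liminf\delta_n/\delta_n^*>0$.*

(b) *If $p=1/(2q)$, no root-$n$ substitutable estimate has a rate tending to zero.*

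(c) *If $p<1/(2q)$, every root-$n$ substitutable estimate fails to be bounded in probability at some $\theta\in\Theta$.*

**Proposition 2.** *Take $\Theta=B_{p,q}$ in Example 1, with $p\le1/q-1/4$. No MLE over a deterministic sequence of finite-dimensional linear spaces is both consistent and root-$n$ substitutable.*

For instance, let $q=3/2$ and $p=2/5$. Every linear sieve fails, whereas the sieve and penalized MLE's of Section 4 are efficiently substitutable with a rate of essentially $n^{-1/7}$.

## 4. General theory

Let $\Theta\subset B$, where $B$ is a body, and write $J=\|\cdot\|_B$. Fix $A\ge1$.

**Condition A** (Size). For all $m>0$, $\rho_m(B)\le Am^{-1/r}$.

**Condition B** (Type). For all $T\ge1$ and $x_1,\dots,x_T\in B$,

$$\mathrm E\,J\Big(\sum_{t=1}^T\varepsilon_tx_t\Big)^2\le A^2T^{2/q}.$$

Condition B always holds with $q=1$. It holds for a given $q\in(1,2]$ when $J$ has Rademacher type $q$. In particular, it holds for linear images of the unit ball of $L_q$ or $\ell_q$ [Ledoux and Talagrand (1991), Chapter 9]. Put

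$$\gamma=\frac1r+\frac12-\frac1q,\qquad\text{so that}\qquad\tau=\frac{1-1/q}{2\gamma}.$$

If $2<r<2q$, then $\gamma>0$ and $1/2<\tau<1$.

### 4.1. The method of sieves

A linear space of moderate dimension need not approximate $B$ well. It can, however, be chosen so that what remains of $B$ has small entropy.

**Theorem 1** (Reduction of entropy). *Assume Conditions A and B, with $1<q\le2$ and $\gamma>0$. For every power of two $k\ge2$, there is a subspace $V$ of dimension at most $k\log_2k$ such that the orthogonal projection $Q$ onto $V^\perp$ satisfies*

$$\rho_m(QB)\le Ck^{-\gamma}m^{1/2-1/q}(\log k)^2,\qquad m=1,2,4,\dots,k.$$

*The constant depends only on $A$, $q$ and $r$.*

Take $k$ slightly larger than $n^\tau$. Then $QB$ has entropy at most of order $n^{1/2}$ at a radius $o(n^{-1/4})$, as a space of index below 2 would.

**Theorem 2** (Efficiency). *Assume Conditions A and B, with $1<q\le2$ and $2<r<2q$. In each of Examples 1–3, some estimate satisfies (2.2) for all $\theta\in\Theta$ and $s\in B$, and has rate $n^{(\tau-1)/2}(\log n)^C$. In Example 1, it can be taken to be the MLE over a sieve $V_n+K_n$, where $V_n$ is a linear space and $K_n$ is a polytope orthogonal to it.*

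### 4.2. The method of penalization

In the Gaussian model, a different construction removes the logarithms.

**Theorem 3** (Exact rate). *Consider Example 1 under the assumptions of Theorem 2, and let $R_n\ge1$ be any sequence. There are deterministic, convex, even penalties $J_n:H\to[0,\infty]$ such that, for large $n$, the maximizer $\hat\theta_n$ of $L_n-J_n$ satisfies*

$$\sup_{\theta\in B}\mathrm E_\theta\|\hat\theta_n-\theta\|^2\le CR_nn^{\tau-1},$$

$$\sup_{\theta,s\in B}\mathrm E_\theta\big(n^{1/2}\langle\hat\theta_n-\theta,s\rangle-W(s)\big)^2\le CR_n^{-c}.$$

*Here $C$ and $c>0$ depend only on $A$, $q$ and $r$.*

The choice $R_n=1$ gives a root-$n$ substitutable estimate with rate $n^{(\tau-1)/2}$. Any $R_n\to\infty$ gives an efficiently substitutable one.

## 5. Lower bounds

**Theorem 4** (Sharpness). *Take $\Theta=\Theta_{p,q}$ in any of Examples 1–3, and let $r=1/p$. Put $\tau^*=\tau$ if $r\le2q$, and $\tau^*=r/(2q)$ otherwise. Every rate $\delta_n$ of a root-$n$ substitutable estimate satisfies*

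$$\liminf_{n\to\infty}n^{1-\tau^*}\delta_n^2>0.$$

**Corollary 1.** *Let $1\le q\le2$ and $r>2q$. In each of Examples 1–3, there are bodies $\Theta\subset B$ satisfying Conditions A and B for which no root-$n$ substitutable estimate is consistent.*

The case $q=1$ shows that an entropy bound alone cannot improve Shen's cutoff. The next corollary brings in his other index, the degree of smoothness $\omega$.

**Corollary 2.** *Let $\omega>2$, $1<q\le2$ and $r_\omega=2q(\omega-1)/(\omega+q-2)$. In Examples 1–3, consider all pairs $(f,\theta)$, with $\theta\in\Theta$ and $f$ measurable on $H$, such that*

$$f(\theta+u)=f(\theta)+\langle u,v^*\rangle+O(\|u\|^\omega)\quad\text{as }u\to0$$

*for some $v^*$ in the span of $\Theta$. Under Conditions A and B with $2<r<r_\omega$, the estimate of Theorem 2 makes $f(\hat\theta_n)$ asymptotically linear with influence function $\psi_{\theta,v^*}$ for every such pair. On $\Theta_{p,q}$ with $1/p>r_\omega$, no estimate makes $f(\hat\theta_n)$ root-$n$ consistent for every such pair.*

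Our last result limits what any shape of $\Theta$ can achieve, in a general model.

**Condition C** (Information). For all $\theta,\theta'\in\Theta$, $\mathrm{KL}(P_\theta,P_{\theta'})\le c_0\|\theta-\theta'\|^2$.

This holds in Examples 1–3.

**Theorem 5** (General lower bound). *Consider any i.i.d. model satisfying Condition C. Suppose that the $\varepsilon$-entropy of the body $\Theta$ lies between two positive multiples of $\varepsilon^{-r}$ for small $\varepsilon$, where $r>2$. Every rate $\delta_n$ of a root-$n$ substitutable estimate satisfies*

$$\liminf_{n\to\infty}n^{1-r/4}\delta_n^2>0.$$

*In particular, no such estimate has rate $n^{-1/(2+r)}$, and for $r>4$ none is consistent.*

Since $\tau=r/4$ when $q=2$, the rate in Theorem 3 is optimal for *every* body $\Theta=B$ of type 2 and exact index $r\in(2,4)$.

## 6. Discussion

In Examples 1–3, each single functional $\langle\theta,s\rangle$ can be estimated at rate $n^{-1/2}$ by a sample mean. The lower bounds therefore measure the cost of obtaining all these estimates from one element of $H$. Under the conditions of Theorem 5, the loss of rate that Shen anticipated for sieves is unavoidable for any estimate satisfying (2.1).

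The positive results have a narrower scope than Theorem 5. They use a known inner product and unbiased estimates of linear functionals, and we do not claim them for general likelihoods. The constructions depend on $B$ and are not designed for computation. The penalty $J_n$ is not a multiple of a fixed function, and in Examples 2 and 3 the estimate is not an MLE. For $q<2$, sharpness is in the worst case over Conditions A and B, and a particular space may allow more.

## 7. Applications

**Example 4** (continued). The body $B_{p,q}$ is the image of the unit ball of $\ell_q$ under a diagonal map into $\ell_2$, whose $i$th entry is of order $i^{-\gamma}$. Hence Condition B holds. For $\gamma>0$ and $q\le2$, the $m$th entropy number of such a map is of order $m^{-\gamma-1/q+1/2}=m^{-p}$ [Carl (1981)]. Hence Condition A holds with $r=1/p$. Proposition 1 follows from Theorems 2 and 4. In part (c), $\tau^*>1$, so the constant sequence is not a rate.

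For Proposition 2, let the sieve have dimension $d_n$, and let $Q_n$ project onto its orthogonal complement. Then

$$\langle\hat\theta_n-\theta,s\rangle=-\langle Q_n\theta,s\rangle+O_p(n^{-1/2}).$$

By (2.1) and the uniform boundedness principle for bilinear forms, $\sup_{\theta\in B_{p,q}}\|Q_n\theta\|^2\le Cn^{-1/2}$. Choose a level with $2d_n\le2^j<4d_n$. Some wavelet at this level has $\|Q_n\phi_{jk}\|^2\ge1/2$, and $2^{-j\gamma}\phi_{jk}\in B_{p,q}$. Since $\gamma\le1/4$, we obtain $d_n\ge n^{1/(4\gamma)}/C\ge n/C$. But $n\|\hat\theta_n-\theta\|^2$ is at least a $\chi^2_{d_n}$ variable, so the estimate is inconsistent. □

## 8. Technical proofs

The first three lemmas are standard tools, proved in the forms needed here. Lemma 1 is Maurey's sampling argument, as used by Carl (1985). Lemma 2 is a halving argument from Pisier (1989). Theorem 1 may be viewed as a type $q$ counterpart of the regular covering estimates in that book.

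**Lemma 1.** *Assume Conditions A and B. Let $K$ be the symmetric convex hull of at most $e^m$ points of $B$, where $m\ge1$. Then $\rho_d(K)\le Cm^{1-1/q}d^{-1/2-\gamma}$ for all $d\ge1$.*

*Proof.* The bound equals $C(m/d)^{1-1/q}d^{-1/r}$, so for $d<4m$ it follows from $K\subset B$. Otherwise put $T=\lfloor d/(4m)\rfloor$.

Each $z\in K$ is the mean of a random vector supported on the given points and their negatives. By symmetrization, the average $\bar x$ of $T$ independent copies satisfies $\mathrm EJ(\bar x-z)\le2AT^{1/q-1}$. There are at most $(2e^m)^T\le e^{d/2}$ possible averages. Thus $K$ is covered by at most $e^{d/2}$ translates of $2AT^{1/q-1}B$, and $\rho_d(K)\le2AT^{1/q-1}\rho_{d/2}(B)$. □

**Lemma 2.** *Let $K$ be a finite-dimensional body with $\rho_d(K)\le\Lambda d^{-1/2-\gamma}$ for all $d\ge1$, where $\gamma>0$. For each $k\ge2$, there is a subspace $U\subset\operatorname{span}K$ of dimension at most $k$ such that the projection of $K$ onto $U^\perp$ has Gaussian width at most $C_\gamma\Lambda k^{-\gamma}\log k$.*

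*Proof.* Let $N$ be the dimension of $\operatorname{span}K$, and assume $N>k$. Let $\xi$ be standard normal on this space. We use the following theorem [Figiel and Tomczak-Jaegermann (1979); Pisier (1989), Chapters 2 and 3]: there is a positive definite operator $S$ with

$$\mathrm E\|S\xi\|_K\le1,\qquad\mathrm E\|S^{-1}\xi\|_K^*\le CN\log N,$$

where $C$ is universal.

Let $\beta_1\ge\dots\ge\beta_N$ be the eigenvalues of $S$, and let $d=\lceil N/2\rceil$. Projection on the first $d$ eigenvectors shows that $S\xi$ falls in any given ball of radius $\rho$ with probability at most $(e\rho^2/(d\beta_d^2))^{d/2}$. On the other hand, $S\xi\in2K$ with probability at least $1/2$, and $2K$ is covered by $e^d$ balls of radius $2\rho_d(K)$. Hence $\beta_d\le C\rho_d(K)d^{-1/2}$.

Let $P_0$ project onto the first $\lfloor N/2\rfloor$ eigenvectors and $P_1$ onto the others. Since $P_1\le\beta_d^2S^{-2}$, Jensen's inequality gives

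$$w(P_1K)=\mathrm E\|P_1\xi\|_K^*\le\beta_d\,\mathrm E\|S^{-1}\xi\|_K^*\le C\Lambda N^{-\gamma}\log N.$$

The body $P_0K$ satisfies the same hypothesis in at most half the dimension. Repeat until the remaining space $U$ has dimension at most $k$. The required width is at most the sum of the widths of the discarded parts, which is at most $C_\gamma\Lambda k^{-\gamma}\log k$. □

**Lemma 3.** *Let $B'$ be a body with $\rho_{2^j}(B')\le a_j=a_02^{-j\alpha}$ for $0\le j\le l$, where $0\le\alpha<1/2$. Then:*

(i) *Every $x\in B'$ has $\|x\|\le2a_0$.*

(ii) *There are sets $D_j\subset\operatorname{span}B'$, of at most $\exp(2^{j+1})$ vectors of norm at most $3a_j$, such that each $x\in B'$ is within $a_l$ of a sum $v_0+\dots+v_l$ with $v_j\in D_j$.*

(iii) *There is a symmetric polytope $K\subset B'$, within distance $a_l$ of every point of $B'$, with $w(K)\le C_\alpha a_l2^{l/2}$.*

*Proof.* Two balls of radius $a_0$ cover the segment $[-x,x]$, which gives (i). Let $\pi_jx$ be a nearest center in the $j$th covering. For (ii), take $v_0=\pi_0x$ and $v_j=\pi_jx-\pi_{j-1}x$. For (iii), take the symmetric convex hull of the points $\pi_lx$. The Gaussian maximal inequality bounds its width by $C\sum_ja_j2^{j/2}\le C_\alpha a_l2^{l/2}$. □

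**Proof of Theorem 1.** Put $m_j=k2^{-j}$ and $V_0=\{0\}$. We construct increasing subspaces $V_j$, and write $Q_j$ for the projection onto $V_j^\perp$. Each $Q_jB$ satisfies Conditions A and B with the same constants.

Given $V_j$, with $m_j\ge2$, let $K_j$ be the symmetric convex hull of the centers of an optimal covering of $Q_jB$ by at most $e^{m_j}$ balls. Apply Lemmas 1 and 2 to $K_j$, and add the resulting subspace to $V_j$ to obtain $V_{j+1}$. Then

$$w(Q_{j+1}K_j)\le Cm_j^{1-1/q}k^{-\gamma}\log k.$$

Every point of $Q_{j+1}B$ is within $\rho_{m_j}(Q_jB)$ of $Q_{j+1}K_j$. Sudakov's inequality, $\rho_m(K)\le Cm^{-1/2}w(K)$, therefore gives

$$\rho_{m_{j+1}}(Q_{j+1}B)\le\rho_{m_j}(Q_jB)+Ck^{-\gamma}m_{j+1}^{1/2-1/q}\log k.$$

Also $\rho_{m_0}(B)\le Ak^{-\gamma}m_0^{1/2-1/q}$. There are $\log_2k$ steps, and $m_j^{1/2-1/q}$ is nondecreasing in $j$. Summing gives the asserted bound for $\rho_{m_j}(Q_jB)$. Further projection does not increase covering radii, so we may take $V$ to be the last subspace. □

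**Proof of Theorem 2.** Choose $m=2^l\asymp n^{1/2}$ and a power of two $k\asymp n^\tau(\log n)^{3/\gamma}$. For large $n$, $m\le k$. Take $V$ and $Q$ from Theorem 1. Lemma 3 applies to $QB$ with $\alpha=1/q-1/2$ and

$$a_0\to0,\qquad a:=a_l\le Cn^{-1/4}/\log n.$$

In each example there is a statistic $\ell(u,Z)$, linear in $u$, such that

$$\mathrm E_\theta\ell(u,Z)=\langle\theta,u\rangle,\qquad\operatorname{Var}_\theta\ell(u,Z)\le2\|u\|^2. \tag{8.1}$$

It is $Z(u)$, $Yu(X)$ and $u(Z)$, respectively. Write $\bar\ell$ for its sample mean, and define $\hat v\in V$ by $\langle\hat v,u\rangle=\bar\ell(u)$ for $u\in V$. We shall find $\hat u\in V^\perp$ such that $z=Q\theta-\hat u$ satisfies

$$\|z\|^2+\sup_{s\in B}|\langle z,s\rangle|=o_p(n^{-1/2}). \tag{8.2}$$

Then $\hat\theta_n=\hat v+\hat u$ has squared error $O_p(n^{-1}\dim V+n^{-1/2})$, which gives the rate. Since $\|Qs\|\le2a_0\to0$, (8.1) and (8.2) also give

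$$\langle\hat\theta_n-\theta,s\rangle=\bar\ell(s)-\langle\theta,s\rangle+o_p(n^{-1/2}). \tag{8.3}$$

This is (2.2) in Examples 1 and 3.

*The sieve MLE in Example 1.* Take $K$ from Lemma 3 and maximize $L_n$ over $V+2K$. By orthogonality, the maximizer is $\hat v+\hat u$, where $\hat u$ maximizes $L_n$ over $2K$. The first-order condition gives

$$\langle z,v-\hat u\rangle\le\zeta:=4n^{-1/2}\sup_KW,\qquad v\in2K.$$

Here $\mathrm E\zeta\le Cn^{-1/2}am^{1/2}=o(n^{-1/2})$. Choose $v$ within $2a$ of $Q\theta\pm Qs$. Then $\|z\|^2\pm\langle z,s\rangle-2a\|z\|\le\zeta$. Hence $\frac12\|z\|^2+|\langle z,s\rangle|\le\zeta+2a^2$, which proves (8.2).

*A construction using only (8.1).* For $v\in D_j$, form $g_j=\lceil32\cdot2^j\log n\rceil$ disjoint groups of $\lfloor n/g_j\rfloor$ observations. Let $T_j(v)$ be a median of the group means of $\ell(v,\cdot)$. By the inequalities of Chebyshev and Hoeffding,

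$$|T_j(v)-\langle Q\theta,v\rangle|\le t_j:=Ca_j(2^j\log n/n)^{1/2}$$

except with probability $e^{-g_j/8}$. Since $\sum_j\exp(2^{j+1}-g_j/8)\to0$, all these bounds hold together with probability tending to one.

Let $\hat u$ be the point of least norm among those $u\in QB$ with $|T_j(v)-\langle u,v\rangle|\le t_j$ for all $j\le l$ and $v\in D_j$. Set $\hat u=0$ if there is none. On the event above, $Q\theta$ is such a point, so Lemma 3(ii) gives

$$|\langle z,x\rangle|\le2\sum_jt_j+a\|z\|,\qquad x\in QB.$$

Now $\sum_jt_j\le Ca(m\log n/n)^{1/2}=o(n^{-1/2})$. Taking $x=z/2$ gives $\|z\|^2=o(n^{-1/2})$. Taking $x=Qs$ then gives (8.2).

*Efficiency in Example 2.* Apply the last construction to the first $\lceil n^{1/2}\rceil$ observations, and truncate the result to $[-1/2,1/2]$. This gives a consistent estimate $\tilde\theta$. Apply the construction again to the remaining observations, with

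$$\ell(u,Z)=(Y-\tilde\theta(X))u(X)+\langle\tilde\theta,u\rangle.$$

Conditionally on $\tilde\theta$, this statistic satisfies (8.1), and our bounds depend on $\ell$ only through (8.1). The difference between $\ell(s,Z)-\langle\theta,s\rangle$ and $es(X)$ has conditional mean zero. Its conditional variance is at most $\int(\theta-\tilde\theta)^2s^2\,d\mu$, which is $o_p(1)$ by dominated convergence. Thus (8.3) gives (2.2). □

**Proof of Theorem 3.** We average a preliminary penalized estimate over random shifts of the data. Random smoothing is familiar in optimization [Duchi, Bartlett and Wainwright (2012)]. Here the law of the shift is built greedily, so that the bias is small in every direction of $B$. The facts used about proximal maps and their averages are due to Moreau (1965).

*Step 1: the preliminary estimate.* Put $\sigma=n^{-1/2}$ and $T=\lceil R_nn^{\tau-1/2}\rceil$. Choose a power of two $m\asymp(nT^{2/q})^{r/(2+r)}$, and put $\eta=Am^{-1/r}$. Let $\beta=2r/(q(2+r))$, which is less than 1 because $\gamma>0$. Direct calculation gives

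$$\Delta:=\eta^2T^{2/q}+\frac mn\asymp R_n^\beta n^{\tau-1},\qquad\frac\Delta T\asymp R_n^{\beta-1}\sigma. \tag{8.4}$$

Lemma 3, applied to $B$ with $\alpha=1/r$, gives a polytope $K$ within $\eta$ of every point of $B$, with $w(K)\le C\eta m^{1/2}$. Let $V=\operatorname{span}K$, and let $\xi$ be the standard normal vector in $V$ representing $W$. The Gaussian Poincaré inequality gives $\mathrm E(\|\xi\|_K^*)^2\le w(K)^2+1\le C\eta^2m$. Hence

$$\mathrm E\sup_{u\in V}\big(\sigma\langle\xi,u\rangle-\eta^2\|u\|_K^2\big)\le Cm/n. \tag{8.5}$$

For $x\in H$, define

$$F(x)=\min_{u\in V}\big(\tfrac12\|x-u\|^2+\eta^2\|u\|_K^2\big),\qquad G(x)=\tfrac12\|x\|^2-F(x).$$

Both functions are convex and even, and $G$ depends only on the projection of $x$ on $V$. The minimizing $u$ is $\nabla G(x)$, and $\nabla G$ is 1-Lipschitz. Approximating $x/J(x)$ by a point of $K$ shows that $F(x)\le\frac32\eta^2J(x)^2$.

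Let $D(x)=\mathrm EF(x+\sigma\xi)-\mathrm EF(\sigma\xi)$. This function is convex and even, and vanishes at zero. By Jensen's inequality and (8.5),

$$D(x)=\tfrac12\|x\|^2-\mathrm EG(x+\sigma\xi)+\mathrm EG(\sigma\xi)\le F(x)+Cm/n. \tag{8.6}$$

The point $\nabla G(x+\sigma\xi)$ minimizes $\frac12\|x-u\|^2-\sigma\langle\xi,u\rangle+\eta^2\|u\|_K^2$. Comparing it with $\nabla G(x)$ and using (8.5), we obtain

$$\tfrac12\mathrm E\|\nabla G(x+\sigma\xi)-x\|^2\le F(x)+Cm/n. \tag{8.7}$$

*Step 2: the shift.* Set $M_0=0$. Let $x_{t+1}$ be a deterministic maximizer of $\mathrm ED(M_t+x)$ over $x\in3B$, and set $M_{t+1}=M_t+\varepsilon_{t+1}x_{t+1}$. By symmetry,

$$\mathrm ED(M_{t+1})=\max_{x\in3B}\mathrm ED(M_t+x).$$

Condition B and (8.6) give $\mathrm ED(M_T)\le C\Delta$. So for some $t<T$, the increment $\mathrm ED(M_{t+1})-\mathrm ED(M_t)$ is at most $b:=C\Delta/T$. Put $M=M_t$ and $\bar D(x)=\mathrm ED(M+x)-\mathrm ED(M)$. This function is convex and even, and vanishes at zero. Therefore

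$$0\le\bar D\le b\quad\text{on }3B. \tag{8.8}$$

*Step 3: the penalty and the risk.* For $y\in V$, let $\bar G(y)=\mathrm EG(y+M)$. Its gradient is 1-Lipschitz, so its convex conjugate $\bar G^*$ on $V$ is 1-strongly convex. Define

$$J_n(u)=\bar G^*(u)-\tfrac12\|u\|^2+\bar G(0),\qquad u\in V,$$

and $J_n=\infty$ elsewhere. This penalty is convex and even, and vanishes at zero. The maximizer of $L_n-J_n$ is

$$\hat\theta_n=\mathrm E_M\nabla G(\theta+\sigma\xi+M),$$

which is $\nabla\bar G$ evaluated at the projection of $\bar Z$ on $V$. Since $\mathrm EM=0$, Jensen's inequality, (8.7) and Condition B give $\mathrm E_\theta\|\hat\theta_n-\theta\|^2\le C\Delta$ for $\theta\in B$. This is the first assertion. Moreover, $\nabla\bar D(x)=x-\mathrm E_x\hat\theta_n$ for all $x\in H$.

*Step 4: efficiency.* Fix $\theta,s\in B$, and put $g=\langle\hat\theta_n,s\rangle$ and $\varphi(t)=\bar D(\theta+ts)$. By (8.8) and convexity, $|\varphi'|\le b$ on $[-1,1]$. Also

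$$\varphi'(t)=\langle\theta+ts,s\rangle-\mathrm E_{\theta+ts}\,g.$$

The Poincaré inequality gives $\operatorname{Var}g\le\sigma^2\|s\|^2$ at every parameter value. Differentiating the Gaussian likelihood, we find

$$\varphi''(0)=\|s\|^2-\sigma^{-1}\operatorname{Cov}_\theta(g,W(s)),$$

$$|\varphi'''(t)|=\sigma^{-2}\,|\operatorname{Cov}_{\theta+ts}(g,W(s)^2)|\le\sqrt2/\sigma.$$

The first identity yields $\operatorname{Var}_\theta(g-\sigma W(s))\le2\sigma^2\varphi''(0)$. The second yields, for $0<h\le1$,

$$2b\ge\varphi'(h)-\varphi'(-h)\ge2h\varphi''(0)-\sqrt2h^2/\sigma.$$

For large $n$ we may take $h=(b\sigma)^{1/2}$, so that $\varphi''(0)\le2(b/\sigma)^{1/2}$. Adding squared bias and variance,

$$\mathrm E_\theta\big(\sigma^{-1}\langle\hat\theta_n-\theta,s\rangle-W(s)\big)^2\le(b/\sigma)^2+4(b/\sigma)^{1/2}.$$

By (8.4), the second assertion holds with $c=(1-\beta)/2$. □

The next lemma turns pointwise statements into uniform ones on a small copy of $\Theta$.

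**Lemma 4.** *Assume Condition C, and let $\hat\theta_n$ be root-$n$ substitutable with rate $\delta_n$. There are $\theta^*$, $c\in(0,1]$ and $\kappa>0$ such that $\theta^*+c\Theta\subset\Theta$ and, for all large $n$, all $\theta\in\theta^*+c\Theta$ and all $s\in c\Theta$,*

$$P_\theta(\|\hat\theta_n-\theta\|>\kappa\delta_n)\le\tfrac1{16},\qquad P_\theta(|\langle\hat\theta_n-\theta,s\rangle|>\kappa n^{-1/2})\le\tfrac1{16}.$$

*Proof.* The body $\Theta$ is complete under $\|\cdot\|_\Theta$, which dominates $\|\cdot\|$. Let $E_k$ consist of the pairs $(\theta,s)\in\Theta^2$ for which both probabilities, with $\kappa=k$, are at most $1/32$ for all $n\ge k$. These sets cover $\Theta^2$. They are closed by Fatou's lemma, since $P_\theta^n$ is continuous in total variation.

By Baire's theorem, some $E_k$ has a relative interior point. Moving that point slightly toward the origin, we find $(\theta^*+c\Theta)\times(s^*+c\Theta)\subset E_k$. Write $s=(s^*+s)-s^*$ and take $\kappa=2k$. □

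**Proof of Theorem 4.** Take $\theta^*$, $c$ and $\kappa$ from Lemma 4, and put $b=\kappa n^{-1/2}$. We construct a random perturbation with which the estimate must be correlated, although the data say little about it.

Choose a power of two $N$ with $c'n^{\tau^*}/2<N\le c'n^{\tau^*}$, where $c'\in(0,1)$ will be small. Note that $\tau^*>1/2$. Let $\phi_1,\dots,\phi_N$ be the wavelets at the level of size $N$, and put

$$t=\frac c4\max(n,N)^{-1/2},\qquad m=\frac{8b}{t^2},\qquad\pi=\frac mN.$$

Then $m\to\infty$ and $\pi\to0$. Let the $\zeta_k$ be independent, equal to $\pm1$ with probability $\pi/2$ each and to zero otherwise. Draw the sample from $P_{\theta^*+u}$, where $u=t\sum_k\zeta_k\phi_k$. This distribution is always defined, since $\|u\|_\infty\le c/4$.

With probability tending to one, the number of nonzero $\zeta_k$ lies in $[m/2,2m]$. In that case $4b\le\|u\|^2\le16b$, and

$$\|u\|_{B_{p,q}}\le N^\gamma t(2m)^{1/q}\le CN^\gamma\max(n,N)^{1/q-1/2}n^{-1/(2q)}.$$

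For large $n$, the right side is at most $C(c')^\gamma$ if $r\le2q$, and at most $C(c')^p$ otherwise. Thus $u\in c\Theta$ when $c'$ is small enough. Put $z=\hat\theta_n-\theta^*$ and $R=\kappa\delta_n+4b^{1/2}$. Apply Lemma 4 conditionally on $u$, with $s=u$. For large $n$,

$$P\big(\|z\|\le R,\ \langle z,u\rangle\ge3b\big)\ge3/4. \tag{8.9}$$

We now bound this correlation from above. The $\phi_k$ have disjoint supports, so the likelihood ratio with respect to $P_{\theta^*}^n$ factors as $\prod_k\Lambda_k(\zeta_k)$, with $\Lambda_k(0)=1$. Hence the $\zeta_k$ are independent given the data $\mathcal Z$. For each integer $v\ge2$,

$$\mathrm E_{\theta^*}\Lambda_k(\pm1)^v\le\exp(C_vnt^2). \tag{8.10}$$

To check this, consider the $v$th moment for one observation. It is $\exp(v(v-1)t^2/2)$ in Example 1, and $1+N^{-1}\{\exp(v(v-1)Nt^2/2)-1\}$ in Example 2. In Example 3 it is $\mathrm E(1+U)^v$, where $U=\pm t\phi_k/(1+\theta^*)$ has mean zero, variance at most $2t^2$ and modulus at most $1/2$. Since $Nt^2\le1$, each of these is at most $1+C_vt^2$.

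The pair $\Lambda_k(\pm1)$ depends only on the data from the support of $\phi_k$, whose law involves $\zeta$ only through $\zeta_k$. Under the mixture, that law has density

$$S_k=1-\pi+\pi\bar\Lambda_k\ge\tfrac12,\qquad\bar\Lambda_k=\tfrac12\{\Lambda_k(1)+\Lambda_k(-1)\},$$

with respect to its law under $\theta^*$. Since $nt^2\le1$, (8.10) gives $\mathrm E_{\theta^*}(\Lambda_k(\pm1)-1)^2\le Cnt^2$. Consequently,

$$\mathrm E\big[\mathrm E(\zeta_k\mid\mathcal Z)^2\big]=\mathrm E_{\theta^*}\frac{\pi^2\{\Lambda_k(1)-\Lambda_k(-1)\}^2}{4S_k}\le C\pi^2nt^2,$$

$$\mathrm E\big[P(\zeta_k\ne0\mid\mathcal Z)^v\big]=\mathrm E_{\theta^*}\frac{\pi^v\bar\Lambda_k^v}{S_k^{v-1}}\le C_v\pi^v.$$

Fix $v\ge2\tau^*$, so that $N^{1/v}\le n^{1/2}$. By conditional independence,

$$\begin{aligned}\mathrm E(\langle z,u\rangle^2\mid\mathcal Z)&\le\|z\|^2t^2\Big\{\sum_k\mathrm E(\zeta_k\mid\mathcal Z)^2+\max_kP(\zeta_k\ne0\mid\mathcal Z)\Big\}\\&=\|z\|^2\,O_p\big(N\pi^2nt^4+\pi t^2N^{1/v}\big)\\&=\|z\|^2\,O_p(b^2n/N).\end{aligned}$$

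If $R^2n/N\to0$ along a subsequence, the conditional Markov inequality contradicts (8.9). Hence $R^2\ge N/(Cn)$ for large $n$. Since $b=o(N/n)$, the result follows. □

**Proof of Corollary 1.** Let $p=1/r$. If $1/q<p+1/2$, put $\tilde q=q$. Otherwise choose $1/\tilde q$ slightly below $p+1/2$. In both cases $\tilde q\ge q$, $1<\tilde q\le2$ and $1/\tilde q-1/2<p<1/(2\tilde q)$. Condition B for $\tilde q$ implies Condition B for $q$. Apply Proposition 1(c) to $\Theta_{p,\tilde q}\subset B_{p,\tilde q}$. □

**Proof of Corollary 2.** For $2<r\le2q$, the inequality $r<r_\omega$ is equivalent to $\omega(1-\tau)>1$. It makes $\|\hat\theta_n-\theta\|^\omega=o_p(n^{-1/2})$ in Theorem 2, which proves the first assertion.

For the second, the functionals $\langle\cdot,s\rangle$ force (2.1), and the functionals $\|\cdot-\theta\|^\omega$ force the rate $n^{-1/(2\omega)}$. If $1/p>r_\omega$, then $\omega(1-\tau^*)<1$, contrary to Theorem 4. □

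**Proof of Theorem 5.** We combine independent copies of the estimate into a test, and compare the test with Fano's inequality. The combination uses the median-of-means argument of Lugosi and Mendelson (2019).

Use Lemma 4, and put $b=\kappa n^{-1/2}$, $\delta=\kappa\delta_n$ and $a=3b^{1/2}$. Take a maximal $a$-separated subset of $\theta^*+c\Theta$, and cover $\theta^*+c\Theta$ by balls of radius $La/2$. If the constant $L$ is large enough, the two entropy bounds show that one ball contains a subset $\mathcal G$ with

$$\log|\mathcal G|\ge a^{-r}/C,\qquad a\le\|\vartheta-\vartheta'\|\le La\quad\text{for distinct }\vartheta,\vartheta'\in\mathcal G.$$

Let $\mathcal S=\{(\vartheta-\vartheta')/2:\vartheta,\vartheta'\in\mathcal G\}\subset c\Theta$.

Compute $\hat\theta^{(1)},\dots,\hat\theta^{(m)}$ from $m=\lceil(8La\delta/b)^2\rceil$ independent samples of size $n$. Accept $\vartheta\in\mathcal G$ if, for every $s\in\mathcal S$, fewer than $m/2$ indices $j$ satisfy $|\langle\hat\theta^{(j)}-\vartheta,s\rangle|>2b$. At most one point is accepted. Indeed, two accepted points would share a good index for $s=(\vartheta-\vartheta')/2$. This would give $\|\vartheta-\vartheta'\|^2\le8b<a^2$.

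Suppose that $\theta\in\mathcal G$ is the true value. Let $u_j=\hat\theta^{(j)}-\theta$ if this vector has norm at most $\delta$, and $u_j=0$ otherwise. Let $\chi(x)=\min\{1,(|x|/b-1)_+\}$. This function is $1/b$-Lipschitz and lies between the indicators of $|x|>2b$ and $|x|>b$. By Lemma 4, symmetrization and contraction, the expected largest fraction of bad indices is at most

$$\begin{aligned}\frac1{16}+\mathrm E\max_{s\in\mathcal S}\frac1m\sum_j\chi(\langle u_j,s\rangle)&\le\frac18+\frac2b\,\mathrm E\max_{s\in\mathcal S}\Big\langle\frac1m\sum_j\varepsilon_ju_j,s\Big\rangle\\&\le\frac18+\frac{La\delta}{bm^{1/2}}\le\frac14.\end{aligned}$$

Thus $\theta$ is accepted with probability at least $1/2$. Fano's inequality for $nm$ observations gives

$$\tfrac12\log|\mathcal G|\le\log2+nmc_0L^2a^2\le C\{1+n(b+\delta^2)\}.$$

Therefore $n^{r/4}\le C(n^{1/2}+n\delta_n^2)$. Since $r>2$, the asserted bound follows. The last two statements follow from $r/4-1>-2/(2+r)$, and from the fact that a consistent estimate has rate $\delta_n=1$. □
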